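\documentclass[letterpaper,11pt]{amsart}
\title{Local Maxima of the Likelihood for Accumulating Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[all]{xy}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\exit}{\mathrm{Exit}}
\newcommand{\down}{{\downarrow}}
\newcommand{\ind}{\mathrm{ind}}

\begin{document}

\begin{abstract}
We determine how many local maxima the likelihood function of the censored
continuous time conjunctive Bayesian network can have. For $n$ mutations, the
largest number of strict local maxima, over all posets and data sets, is
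$2^{\Theta(n^2)}$. If each observed genotype carries at most $k$ mutations,
where $5\le k\le n$, it is $(2n/k)^{\Theta(kn)}$. We also construct data on
nine mutations for which the EM algorithm, run from the starting point
recommended by Beerenwinkel and Sullivant, misses the maximum likelihood
estimate of a rate by an arbitrarily large factor. Finally, we show that it is
NP-hard to approximate the maximal log-likelihood to within a certain constant
per observation, even if the poset is given and no genotype has more than five
mutations. All of these are worst-case results.
\end{abstract}

\maketitle

\section{Introduction}

Tumors and drug resistant viruses arise through a series of genetic changes,
and some of these changes become possible only after others are in place.
The process is seldom watched as it unfolds. A typical study records one
genotype per patient, at an unknown time after the process began.

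\citet{BS} modeled such data by the censored continuous time conjunctive
Bayesian network (CT-CBN). A poset lists the prerequisites of each of $n$
mutations. Once its prerequisites are present, a mutation arrives at a constant
rate, and the genotype is read off at an exponentially distributed time.
If the arrival times are observed, the maximum likelihood estimate (MLE) of the
rates is a rational function of the sufficient statistics. The MLE is also
rational for the discrete model (D-CBN) of \citet{BES}, which extends the tree
model of \citet{Desper}. For the censored model, Beerenwinkel and Sullivant
found no such formula. They proposed an EM algorithm, reported that the D-CBN
estimate provides a good starting point, and suggested multiple starts as a
safeguard against local maxima.

In this paper, we ask how far this procedure can be improved. There are
reasons to hope that the safeguard is unnecessary. The model has only $n$
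parameters, they are identifiable, and for the poset without relations the
log-likelihood is concave in the logarithms of the rates.

We show that the likelihood can nevertheless have $2^{n^2/30-O(n)}$
nondegenerate local maxima. This happens for posets of height two in which no
mutation has more than two predecessors. B\'ezout's theorem gives the upper
bound $3^{n^2}$ on the number of strict local maxima, so the exponent has the
right order. We also determine the order of the exponent when the observed
genotypes have at most $k\ge 5$ mutations, and its leading constant when
$k\to\infty$ and $k=n^{o(1)}$ (Theorem~\ref{thm:main}). The same method gives a
data set on which the recommended starting point fails
(Theorem~\ref{thm:start}). It also shows that, unless
$\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm comes within a certain
constant per observation of the maximal log-likelihood on all inputs
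(Theorem~\ref{thm:hard}). In each of these constructions the poset is the
largest one compatible with the data. The data sets are designed rather than
sampled from the model, and those with the most maxima are very large.

Later work on the CT-CBN has added observation errors \citep{Gerstung}, replaced
the E-step by importance sampling \citep{Montazeri}, and allowed more general
interactions between mutations \citep{Schill,Gotovos}. These methods fit the
rates by local ascent. We know of no earlier lower bound on the number of local
maxima of the censored CT-CBN, or on the complexity of estimating its rates by
maximum likelihood.

Multiple maxima are known in other models, including phylogenetic trees
\citep{Chor} and Gaussian mixtures \citep{Jin}. Closest in spirit to our
construction is the work of \citet{DinhMatsen}, who choose the rest of a
phylogenetic tree so as to shape the likelihood of a single branch length.
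Here all parameters are estimated together, and about $n/3$ rates are shaped at
once by a shared set of auxiliary mutations. Bounding local maxima by counting
complex critical points is the idea behind the maximum likelihood degree of
\citet{CHKS}. The hardness results of \citet{ChorTuller} and \citet{Roch} for
phylogenetic likelihood involve a search over trees, whereas our poset is
given.

Section~2 reviews the model and contains the upper bound. In Section~3, we
relate the likelihood to a simpler function in which chosen rates are held
fixed. The lower bound is proved in Section~4. Section~5 applies the method to
the EM algorithm and to computational complexity, and Section~6 discusses what
remains open.

\section{Censored Conjunctive Bayesian Networks}

In this section, we fix notation and prove the upper bound.
Let $P$ be a poset on $n$ mutations, and let $J(P)$ be the set of its order
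ideals, called genotypes. We write $\pa(i)$ for the set of predecessors of $i$
and put $\down i=\pa(i)\cup\{i\}$. For $C\in J(P)$, let
$\exit(C)=\{i\notin C: \pa(i)\subseteq C\}$. Mutation $i$ occurs an
exponential time with rate $\lambda_i>0$ after the last of its predecessors.
These waiting times and the sampling time are independent. Only ratios of rates
affect the observed genotype, so we give the sampling time rate one.
We abbreviate $\lambda_B=\sum_{i\in B}\lambda_i$ and $\xi_i=\log\lambda_i$.

A \emph{path to} $S\in J(P)$ is a chain of ideals
$\emptyset=C_0\subset C_1\subset\cdots\subset C_{|S|}=S$. In state $C$, the
mutations in $\exit(C)$ compete with the sampling event. Hence the probability
of observing $S$ is
\begin{equation}\label{eq:p}
 p_S(\lambda)=\prod_{i\in S}\lambda_i\sum_{\text{paths to }S}\ \prod_{j=0}^{|S|}
 \frac{1}{1+\lambda_{\exit(C_j)}}.
\end{equation}
This is the formula of \citet{BS} with the events after sampling summed out.
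A data set is a vector $u=(u_S)_{S\in J(P)}$ of nonnegative integers. Its sample
size is $N=\sum_S u_S$, and its log-likelihood is
$\ell(\lambda)=\sum_S u_S\log p_S(\lambda)$, a function on $\rr^n_{>0}$.
If every genotype $\down i$ is observed, then $P$ is the largest poset
compatible with the data, since any further relation would exclude one of
these genotypes.

All our examples are \emph{incidence posets}. The incidence poset of a simple
graph $G=(V,E)$ has ground set $V\cup E$, and each edge is preceded by its two
endpoints.

\begin{ex}\label{ex:running}
Our running example is the tree with vertices $c,c',t,t',h$ and edges $ct$,
$ch$, $cc'$, $c't'$. Its incidence poset has nine elements
(Figure~\ref{fig:running}). With $\Lambda$ the sum of the vertex rates,
\[
 p_{\{c,t\}}=\frac{\lambda_c\lambda_t}
 {(1+\Lambda)(1+\Lambda-\lambda_c-\lambda_t+\lambda_{ct})}
 \left(\frac1{1+\Lambda-\lambda_c}+\frac1{1+\Lambda-\lambda_t}\right).
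\]
\end{ex}

\begin{figure}[ht]
\[
\xymatrix{
 t\ar[d] & h\ar[d] & c\ar[dll]\ar[dl]\ar[d] & c'\ar[dl]\ar[d] & t'\ar[dl]\\
 ct & ch & cc' & c't' &
}
\]
\caption{The poset of Example~\ref{ex:running}.}
\label{fig:running}
\end{figure}

Lack of memory gives
$\Prob(i\in S\mid \pa(i)\subseteq S)=\lambda_i/(1+\lambda_i)$ for the observed
genotype $S$. Thus different rates define different distributions, and multiple
maxima cannot be blamed on the parametrization. The D-CBN estimate of this
conditional probability is the corresponding relative frequency
\citep[Prop.~2]{BES}. Solving for $\lambda_i$ gives the starting point
recommended by \citet{BS},
\begin{equation}\label{eq:start}
 \lambda^0_i=\sum_{S:\, i\in S}u_S\Big/\sum_{S:\, i\in\exit(S)}u_S .
\end{equation}
We need only one property of the EM algorithm. It implies that every strict
local maximum traps the runs that start near it.

\begin{lem}\label{lem:em}
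The EM iterates started at $\lambda$ stay in the connected component of the set
$\{\ell\ge\ell(\lambda)\}$ that contains $\lambda$.
\end{lem}

\begin{proof}
The next iterate maximizes the expected complete log-likelihood
$\mathcal{Q}(\lambda')=\sum_i(N\log\lambda'_i-\lambda'_i s_i)$, where the $s_i$
are the expected total waiting times computed at $\lambda$. The inequality of
\citet{DLR} states that
$\ell(\lambda')-\ell(\lambda)\ge\mathcal{Q}(\lambda')-\mathcal{Q}(\lambda)$ for
all $\lambda'$. Since $\mathcal{Q}$ is concave, the right side is nonnegative on
the whole segment from $\lambda$ to the next iterate. The claim follows by
induction.
\end{proof}

Posets of height one cannot produce separate maxima.

\begin{prop}
If $P$ has no relations, then $\ell$ is concave in $\xi$.
\end{prop}

\begin{proof}
Writing the sampling time as $\exp(y)$, we have
\[
 p_S=\int_{\rr}\exp(y-\exp y)\prod_{i\in S}\bigl(1-\exp(-\exp(\xi_i+y))\bigr)
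 \prod_{i\notin S}\exp(-\exp(\xi_i+y))\,dy .
\]
The logarithmic derivative of $1-\exp(-\exp z)$ is $s/(\exp(s)-1)$ with
$s=\exp z$, which is decreasing. So every factor is log-concave in $(\xi,y)$.
Marginals of log-concave functions are log-concave \citep{Prekopa}.
\end{proof}

Let $M(n,k)$ be the largest number of strict local maxima of $\ell$, over all
posets on $n$ mutations and all data sets whose genotypes have at most $k$
mutations. The case $k=n$ imposes no restriction. A critical point is
\emph{nondegenerate} if the Hessian there is nonsingular. Nondegenerate local
maxima are strict.

\begin{prop}\label{prop:upper}
We have $M(n,k)\le\Delta^n$, where $\Delta=\sum_{j=0}^k2^j\binom nj$.
In particular, $M(n,n)\le 3^{n^2}$ and $M(n,k)\le(6n/k)^{kn}$ for $1\le k\le n$.
\end{prop}

\begin{proof}
Surround finitely many strict local maxima by disjoint closed balls, so small
that $\ell$ is larger at the center of each ball than on its boundary. For small
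$\beta\in\rr^n$, the function $\tilde\ell=\ell+\sum_i\beta_i\xi_i$ still has a
local maximum inside each ball. By Sard's theorem, applied to $\nabla_\xi\ell$,
we can choose $\beta$ so that all critical points of $\tilde\ell$ are
nondegenerate.

Over a common denominator, Equation~\ref{eq:p} reads
\[
 p_S=Y_S(\lambda)\prod_{i\in S}\lambda_i\Big/
 \prod_{C\in J(P),\,C\subseteq S}(1+\lambda_{\exit(C)}),
\]
where $Y_S$ is a polynomial of degree less than $2^{|S|}$ that is positive on
$\rr^n_{>0}$. Let $\Pi$ be the product of $Y_S\cdot(1+\lambda_{\exit(S)})$ over
all $S\in J(P)$ with $|S|\le k$. Then $\deg\Pi\le\Delta$, and the $n$ functions
$\Pi\,\lambda_i\,\partial\tilde\ell/\partial\lambda_i$ are polynomials of degree
at most $\Delta$. A nondegenerate critical point is a common zero with
nonsingular Jacobian, so it is isolated among the complex zeros. By B\'ezout's
theorem there are at most $\Delta^n$ isolated zeros. The last assertion uses
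$\sum_{j\le k}\binom nj\le(3n/k)^k$.
\end{proof}

\section{Relation to a Reduced Likelihood}

Our goal in this section is to show that extra observations can remove the
vertex rates from the problem and hold chosen edge rates at prescribed values.
We then compute the contributions of two kinds of genotypes.

Let $P$ be the incidence poset of $G=(V,E)$. For $C\in J(P)$, let $\rho(C)$ be
the total rate of the edges in $\exit(C)$, and define
\begin{equation}\label{eq:F}
 F_S=\prod_{e\in S\cap E}\lambda_e\sum_{\text{paths to }S}\ \prod_{j=0}^{|S|}
 \frac1{1+\rho(C_j)}.
\end{equation}
This function depends only on the rates of edges with both endpoints in $S$.
Each path contributes at most one, because $\rho(C_j)\ge\lambda_e$ when $e$ is
added to $C_j$. For a vertex $v$ and an edge $e$,
\begin{equation}\label{eq:small}
 F_{\{v\}}=1,\qquad F_{\pa(e)}=\frac2{1+\lambda_e},\qquad
 F_{\down e}=\frac{2\lambda_e}{1+\lambda_e}.
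\end{equation}

Divide the edges into \emph{free} and \emph{fixed} ones, and assign to each
fixed edge a positive integer $a_e$, its \emph{target}. We write $x$ for the
vector of free edge rates. Let $u$ be a data set whose genotypes have at most
$k$ mutations, where $k\ge3$. Its \emph{reduced log-likelihood} is
\[
 \Phi(x)=\sum_S u_S\log F_S,\qquad\text{evaluated with $\lambda_e=a_e$ for all
 fixed $e$.}
\]

For a fixed edge $e$, let $d_e$ be one plus the number of observations in $u$
that contain $\pa(e)$, and let $d=\sum_e d_e$. Given positive integers $\tau$
and $w$, we \emph{pad} the data in two steps.
\begin{enumerate}
\item For each fixed edge $e$, add $\mu_e=3k\tau d_e$ copies of $\pa(e)$ and
$a_e\mu_e$ copies of $\down e$. For each vertex $v$, add one copy of $\{v\}$.
Let $N'$ be the resulting sample size, $b_v$ the number of observations that
now contain $v$, and $b=\sum_v b_v$.
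\item Add $b+w$ copies of the wild type $\emptyset$.
\end{enumerate}
Let $\lambda^x$ be the point with free rates $x$, fixed rates $a_e$, and vertex
rates $b_v/w$.

\begin{prop}\label{prop:pad}
Let $\ell$ be the log-likelihood of the padded data. There is a constant
$\kappa$, given in Equation~\ref{eq:kappa}, with the following properties.
\begin{enumerate}
\item[(i)] If $\lambda$ has free rates $x$, then
$\ell(\lambda)\le\kappa+\Phi(x)+kd/\tau$.
\item[(ii)] For all $x$, we have
$\ell(\lambda^x)\ge\kappa+\Phi(x)-k(k+1)(N')^2/w$.
\item[(iii)] If $x$ is restricted to a compact set, then the superlevel sets of
$\ell$ are compact subsets of $\rr^n_{>0}$.
\item[(iv)] Suppose that Equation~\ref{eq:start}, applied to $u$, gives positive
finite free rates $x^0$. Then the starting point $\lambda^0$ of the padded data
has free rates $x^0$, and
$\lim_{\tau\to\infty}\lim_{w\to\infty}(\ell(\lambda^0)-\kappa)=\Phi(x^0)$.
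\end{enumerate}
\end{prop}

\begin{proof}
Let $\Lambda$ be the sum of the vertex rates. For every ideal $C$,
\[
 1+\rho(C)\le1+\lambda_{\exit(C)}\le(1+\rho(C))(1+\Lambda).
\]
Moreover, $p_\emptyset=1/(1+\Lambda)$. Comparing Equations~\ref{eq:p} and
\ref{eq:F} for the first $N'$ observations, we obtain
\begin{equation}\label{eq:split}
 \ell=\Psi+\sum_{e\text{ fixed}}\mu_e g_e(\lambda_e)+\sum_Su_S\log F_S-R,
 \qquad 0\le R\le(k+1)N'\Lambda,
\end{equation}
where
\[
 \Psi=\sum_v b_v\log\lambda_v-(b+w)\log(1+\Lambda),\qquad
 g_e(y)=\log\frac2{1+y}+a_e\log\frac{2y}{1+y}.
\]
The function $\Psi$ is a multinomial log-likelihood, with probabilities
$\lambda_v/(1+\Lambda)$ and $1/(1+\Lambda)$ and positive counts $b_v$ and $w$.
It is therefore maximized at $\lambda_v=b_v/w$. Similarly, $g_e$ is maximized at
$a_e$. Put
\begin{equation}\label{eq:kappa}
 \kappa=\max\Psi+\sum_{e\text{ fixed}}\mu_eg_e(a_e).
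\end{equation}

At $\lambda^x$ we have $\Lambda=b/w\le kN'/w$, which gives (ii). All terms of
Equation~\ref{eq:split} are bounded above, and $\Psi$ and the $g_e$ tend to
$-\infty$ when the logarithm of one of their arguments tends to $\pm\infty$.
This gives (iii).

For (i), let $e$ be a fixed edge. The derivative $\partial\log F_S/\partial\xi_e$
vanishes unless $\pa(e)\subseteq S$. In that case it is a weighted average, over
the paths to $S$, of
\[
 \mathbf{1}_{e\in S}-\sum_{j:\,e\in\exit(C_j)}\frac{\lambda_e}{1+\rho(C_j)}
 \ \in\ [-k,1].
\]
So moving $\xi_e$ from $\log a_e$ to $\log a_e+\delta$ changes
$\sum_Su_S\log F_S$ by at most $kd_e|\delta|$, whatever the other rates are.
On the other hand,
\[
 \frac{d}{d\delta}\,g_e(a_e\exp\delta)=\frac{a_e(1-\exp\delta)}{1+a_e\exp\delta}.
\]
This has the sign of $-\delta$. As $a_e\ge1$, its absolute value is at least
$\tanh(|\delta|/2)$, which is at least $1/(3\tau)$ for $|\delta|\ge1/\tau$.
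By the choice of $\mu_e$, it follows that for all $\delta$
\[
 \mu_e\bigl(g_e(a_e\exp\delta)-g_e(a_e)\bigr)+kd_e|\delta|\le kd_e/\tau .
\]
Summing over the fixed edges proves (i).

For (iv), note that no added observation contains both endpoints of a free
edge. So padding does not change $x^0$. The starting rate of a vertex is
$b_v/(N'+b+w-b_v)$. Hence, at $\lambda^0$, both $R$ and $\max\Psi-\Psi$ tend to
zero as $w\to\infty$. The starting rate of a fixed edge does not depend on $w$,
and it equals $(a_e\mu_e+O(1))/(\mu_e+O(1))=a_e+O(1/\tau)$. Since
$g_e'(a_e)=0$, we get $\mu_e(g_e(\lambda_e^0)-g_e(a_e))=O(1/\tau)$. The claim
follows from Equation~\ref{eq:split} and the continuity of $F_S$.
\end{proof}

We now introduce the two kinds of genotypes. Let $e=ct$ be an edge.
If $B$ is a set of $j\ge2$ further edges at $c$, the \emph{star genotype}
$S^+(e,B)$ consists of the mutation $e$ and all endpoints of $e$ and of the
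edges in $B$. If $f=cc'$ is another edge at $c$, and $B$ is a set of $j\ge1$
further edges at $c'$, the \emph{bridge genotype} $S^-(e,f,B)$ consists of all
endpoints of $e$, $f$, and the edges in $B$. In both cases we require that the
listed edges form an induced tree in $G$. Both genotypes then have $j+3$
mutations.

\begin{lem}\label{lem:limit}
Let $|B|=j\ge2$. Suppose that $\lambda_e=\sigma y$, that $\lambda_f=\sigma^2$ in
the case of a bridge, and that the rates in $B$ are $\sigma$ times positive
constants with sum $z$. As $\sigma\to\infty$,
\begin{align*}
 \sigma F_{S^+(e,B)}&=\frac{(j+1)!}{z}\cdot\frac{y}{y+z}+O(1/\sigma),\\
 \sigma^3F_{S^-(e,f,B)}&=\frac{(j+1)!}{z}\cdot\frac{y+2z}{y}+O(1/\sigma),
\end{align*}
uniformly for $y$ in compact subsets of $\rr_{>0}$.
\end{lem}

\begin{proof}
Call an ideal $C$ \emph{active} if $\rho(C)>0$. In Equation~\ref{eq:F}, an active
ideal contributes a factor $O(1/\sigma)$, and any other ideal contributes one.

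Consider the star. There are $(j+1)!$ paths that end by adding $c$ and then $e$.
Each has exactly two active ideals and contributes
$\sigma y/((1+\sigma y+\sigma z)(1+\sigma z))$. We claim that every other path
has at least three active ideals, and so contributes $O(\sigma^{-2})$. Suppose
first that the path adds $e$ last, directly after a vertex other than $c$. Since
$j\ge2$, its last three ideals all contain both endpoints of some edge of $B$.
If the path does not add $e$ last, then it ends with a leaf of $B$. Its last two
ideals are then active and contain $e$, and the ideal to which $e$ is added is a
third active one. This proves the first formula.

Now consider the bridge. The final ideal contributes
$\sigma^{-2}(1+O(1/\sigma))$. If the last vertex is neither $c$ nor $c'$, the
preceding ideal also has $f$ in its exit set, and the path contributes
$O(\sigma^{-4})$. If the last vertex is $c'$, the preceding ideal has
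$\rho=\sigma y$. There is no further active ideal exactly when the second to last
vertex is $c$ or $t$, which happens for $2(j+1)!$ paths. If the last vertex is
$c$, the preceding ideal has $\rho=\sigma z$. As $j\ge2$, there is no further
active ideal exactly when the second to last vertex is $c'$, which happens for
$(j+1)!$ paths. All remaining paths contribute $O(\sigma^{-4})$. Hence
$\sigma^3F_{S^-(e,f,B)}=(j+1)!\,(2/y+1/z)+O(1/\sigma)$, as claimed.
\end{proof}

In Section~5 we need cruder estimates that hold for all rates. We write
$y_+=\max(y,0)$.

\begin{lem}\label{lem:crude}
Let $A\ge1$ and $\alpha=\log A$. Each of the following approximations has
absolute error at most $4$:
\begin{align*}
 \log F_{\down e}&\approx\min(\xi_e,0),\\
 \log F_{S^+(e,B)}&\approx\min(\xi_e,\alpha)-2\alpha,\\
 \log F_{S^-(e,f,\{e'\})}&\approx-\min(\xi_e,\xi_{e'})_+
   -(\max(\xi_e,\xi_{e'})-\alpha)_+-\alpha .
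\end{align*}
Here $B$ consists of two edges of rate $A$, the edge $f$ has rate $A$, and
$\lambda_e,\lambda_{e'}>0$ are arbitrary.
\end{lem}

\begin{proof}
The first line follows from Equation~\ref{eq:small}. Write $y=\lambda_e$ and
$y'=\lambda_{e'}$.

There are $40$ paths to the star. Let $U=y/(A(y+A))$. A path that adds $e$ last
contributes at most $y/((1+y+2A)(1+2A))\le U$. Any other path has two final
ideals with $\rho\ge A$ and an earlier one with $\rho\ge y$, so it contributes at
most $y/((1+y)A^2)\le U$. A path ending with $c$ and then $e$ contributes at
least $U/9$. Since $A^2U/\min(y,A)$ lies in $[1/2,1]$, the ratio of
$F_{S^+(e,B)}$ to $\min(y,A)/A^2$ lies in $[1/18,40]$.

There are $24$ paths to the bridge. By symmetry assume $y\le y'$, and let
$U'=1/(\max(1,y)\max(y',A))$. On each path, the final ideal has $\rho=y+y'+A$ and
the preceding one has $\rho\ge y$. So the path contributes at most $U'$.
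A path ending with $c$ and then $c'$ contributes
$1/((1+y)(1+y+y'+A))\ge U'/8$. Since $\log40<4$, the proof is complete.
\end{proof}

\section{Counting Local Maxima}

In this section, we construct data with many local maxima and determine the
growth of $M(n,k)$.

\begin{thm}\label{thm:lower}
Let $L,r,m$ be positive integers, let $k\ge5$, and suppose that
\[
 n\ge(L+1)r+(L+3)m+2L+1\qquad\text{and}\qquad
 Q=\sum_{j=2}^{k-3}\binom mj\ge2 .
\]
Then there are an incidence poset on $n$ mutations and a data set, with at most
$k$ mutations per genotype, whose log-likelihood has at least
$\lfloor Q/2\rfloor^{Lr}$ nondegenerate local maxima. The poset is the largest
one compatible with the data.
\end{thm}

The idea is that the two expressions in Lemma~\ref{lem:limit} are reciprocal, up
to a constant, if the rates in the bridge are half of those in the star. So
although counts are nonnegative, the function $\log(y/(y+z))$ can enter the
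log-likelihood with either sign. The number $z$ is a subset sum of fixed rates,
and $m$ rates have exponentially many subset sums. By partial fractions, one
free rate can thus be given exponentially many local maxima. The same fixed
rates serve many free rates, and the numbers of maxima multiply.

\begin{proof}
\emph{The poset.} Let $G$ have vertices $c_1,\dots,c_L$, $c'$, $t_1,\dots,t_r$,
$h_1,\dots,h_m$, and $h'_1,\dots,h'_m$. Its edges are listed below, where
$\sigma$ is a large integer to be chosen later.
\begin{center}
\begin{tabular}{lll}
\hline
Edges & Number & Role\\ \hline
$c_lt_j$ & $Lr$ & free, with rate $x_e=\sigma y_e$\\
$c_lh_i$ & $Lm$ & fixed, with target $2^i\sigma$\\
$c'h'_i$ & $m$ & fixed, with target $2^{i-1}\sigma$\\
$c_lc'$ & $L$ & fixed, with target $\sigma^2$\\ \hline
\end{tabular}
\end{center}
The incidence poset has $(L+1)r+(L+3)m+2L+1$ elements. We add isolated vertices
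to reach $n$.

Let $I$ range over the $Q$ subsets of $\{1,\dots,m\}$ with $2\le|I|\le k-3$.
The numbers $z_I=\sum_{i\in I}2^i$ are distinct. Put
$\psi_I(y)=\log(y/(y+z_I))$. For a free edge $e=c_lt_j$, consider the genotypes
\[
 S^+_{e,I}=S^+(e,\{c_lh_i:i\in I\}),\qquad
 S^-_{e,I}=S^-(e,c_lc',\{c'h'_i:i\in I\}).
\]
Their edges form induced trees, and they have at most $k$ mutations. With the
fixed rates at their targets, Lemma~\ref{lem:limit} gives
\begin{equation}\label{eq:pm}
 \log F_{S^\pm_{e,I}}=\mathrm{const}\pm\psi_I(y_e)+O(1/\sigma),
\end{equation}
where the constants do not depend on $y_e$.

\emph{One free rate.} Let $q=\lfloor Q/2\rfloor$. Since $2q-1<Q$, partial
fractions provide rational numbers $\gamma_I$ with
\[
 \sum_I\gamma_I\frac{z_I}{y+z_I}=\frac{\prod_{i=1}^{2q-1}(i-y)}{\prod_I(y+z_I)} .
\]
The left side is $y\varphi'(y)$ for $\varphi=\sum_I\gamma_I\psi_I$. So for each
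odd $i\le2q-1$, the function $\varphi$ is strictly increasing on $[i-1/2,i]$ and
strictly decreasing on $[i,i+1/2]$. After multiplying all $\gamma_I$ by a
suitable positive integer, we may assume that they are integers and that
$\varphi(i)\ge\varphi(i\pm1/2)+5$ for these $i$.

\emph{The data.} For each free edge $e$ and each $I$, take $\gamma_I$ copies of
$S^+_{e,I}$ if $\gamma_I\ge0$, and $-\gamma_I$ copies of $S^-_{e,I}$ otherwise.
By Equation~\ref{eq:pm}, we can choose $\sigma$ so that $\Phi(\sigma y)$ is within
$1$ of a constant plus $\sum_e\varphi(y_e)$ on $[1/2,2q]^{Lr}$. Pad the data,
choosing first $\tau$ and then $w$ so that the error terms in
Proposition~\ref{prop:pad}(i) and (ii) are at most $1$.

Let $y^*$ be one of the $q^{Lr}$ points of $\{1,3,\dots,2q-1\}^{Lr}$, and
consider the cube $\|y-y^*\|_\infty\le1/2$. These cubes are disjoint. Let
$\ell^*=\ell(\lambda^{\sigma y^*})$. On the boundary of the cube,
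$\sum_e\varphi(y_e)$ is at least $5$ below its value at $y^*$. The four
approximation errors add up to at most $4$. Hence $\ell(\lambda)\le\ell^*-1$
whenever $y$ is on this boundary, regardless of the other rates. The set
\[
 K(y^*)=\{\lambda:\ \|y-y^*\|_\infty\le1/2,\ \ell(\lambda)\ge\ell^*-1/2\}
\]
is compact by Proposition~\ref{prop:pad}(iii). It contains a point with
$\ell=\ell^*$, and $\ell=\ell^*-1/2$ on its boundary. Therefore every continuous
function that differs from $\ell$ by less than $1/4$ on $K(y^*)$ has a local
maximum in the interior of $K(y^*)$.

\emph{Nondegeneracy.} Let $\mathcal S$ consist of $\emptyset$, all $\{v\}$, and
$\pa(e)$ and $\down e$ for all edges $e$. By Equation~\ref{eq:p}, for a vertex $v$
and an edge $e=vv'$,
\[
 \log\frac{p_{\{v\}}}{p_\emptyset}=\xi_v-\log(1+\Lambda-\lambda_v),\qquad
 \log\frac{p_{\down e}}{p_{\pa(e)}}=\xi_e-\log(1+\Lambda-\lambda_v-\lambda_{v'}).
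\]
The Jacobian of these $n$ functions with respect to $\xi$ is block triangular.
Its vertex block is strictly diagonally dominant, and its edge block is the
identity. So the gradients of the $\log p_S$ with $S\in\mathcal S$ span $\rr^n$
at every point.

Put $\ell_\eta=\ell+\sum_{S\in\mathcal S}\eta_S\log p_S$. We have shown that
$(\eta,\xi)\mapsto\nabla_\xi\ell_\eta$ is a submersion. By the parametric form of
Sard's theorem \citep[Ch.~2, \S3]{GP}, zero is a regular value of
$\nabla_\xi\ell_\eta$ for almost all $\eta$. Choose such an $\eta$ with small
positive entries. Then $\ell_\eta$ has a nondegenerate local maximum in each
$K(y^*)$. By the implicit function theorem, these maxima persist if $\eta$ is
replaced by a nearby positive rational vector. Clearing denominators gives the
required data set. It contains $\down i$ for every mutation $i$, so the poset is
the largest compatible one.
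\end{proof}

Together with Proposition~\ref{prop:upper}, this gives our main result.

\begin{thm}\label{thm:main}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] $2^{n^2/30-O(n)}\le M(n,n)\le3^{n^2}$.
\item[(b)] $\log M(n,k)=\Theta(kn\log(2n/k))$, uniformly for $5\le k\le n$.
\item[(c)] If $k\ge5$ and $k=n^{o(1)}$, then
$n^{(1-o(1))(k-3)n}\le M(n,k)\le n^{(1+o(1))kn}$. If also $k\to\infty$, then
$\log M(n,k)\sim kn\log n$.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}. For (a) and (b), apply
Theorem~\ref{thm:lower} with $L=2$, $r=\lfloor(n-5)/6\rfloor$, and
$m=\lfloor(n-5)/10\rfloor$. If $k=n$, then $Q=2^m-m-1$. So there are at least
$2^{2r(m-2)}$ maxima for large $n$, which proves (a).

For (b), let $j=\min(k-3,\lfloor m/2\rfloor)$. For large $n$ we have $j\ge2$,
$j\ge k/23$, and $m/j\ge\max(2,n/(11k))$. The last inequality implies
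$6\log(m/j)\ge\log(2n/k)$. From $Q\ge\binom mj\ge(m/j)^j$ we get
$\log Q\ge(k/138)\log(2n/k)$. Since $Q\to\infty$ and $Lr\sim n/3$, this
proves (b).

For (c), take $L=\lfloor\log n\rfloor$, $m=\lfloor n/(\log n)^2\rfloor$, and $r$
as large as allowed. Then $Lr=(1-o(1))n$ and
$Q\ge(m/k)^{k-3}=n^{(1-o(1))(k-3)}$.
\end{proof}

Nondegenerate critical points survive small perturbations of the data. So the
maximum likelihood degree of the censored CT-CBN, that is, the number of complex
critical points for generic data, can be $2^{n^2/30-O(n)}$ or more. For the D-CBN
it is always one \citep{BES}.

\begin{rmk}
Samples of polynomial size already allow more than $C^n$ separate maxima, for any
constant $C$. Take $k=5$ and $L=1$, fix $m$, and let $r\to\infty$, so that
$n=2r+O(1)$. The $\gamma_I$ do not depend on $r$. We can therefore take $\sigma$,
$d$, and $\tau$ to be $O(n)$, which gives $N'=O(n^4)$ and $w=O(n^8)$. Before the
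final perturbation, the data have size $O(n^8)$, and $\ell$ has a local maximum,
possibly degenerate, in each of $q^r$ disjoint sets $K(y^*)$. Here
$q=\lfloor m(m-1)/4\rfloor$ is as large as we please.
\end{rmk}

\section{Applications}

Many local maxima would do little harm if a good starting point, or another
algorithm, could reliably find the best one. In this section, we use
Lemma~\ref{lem:crude} to examine both possibilities.

The first application concerns the starting point $\lambda^0$ of
Equation~\ref{eq:start}.

\begin{thm}\label{thm:start}
Let $P$ be the poset of Example~\ref{ex:running}, let $e=ct$, and let
$\Gamma>0$. There is a data set with largest compatible poset $P$ for which an
MLE exists and the following holds. Every MLE $\widehat\lambda$ and every iterate
$\lambda$ of the EM algorithm started at $\lambda^0$ satisfy
\[
 \widehat\lambda_e\ge\Gamma\lambda_e\qquad\text{and}\qquad
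 \ell(\widehat\lambda)\ge\ell(\lambda)+\Gamma .
\]
The same is true for all starting points in a neighborhood of $\lambda^0$.
\end{thm}

\begin{proof}
Let $a$ be an integer with $D=\log a>34$. Let $e$ be free, give $ch$ and $cc'$ the
target $a^3$, and give $c't'$ the target $a$. Take one copy of $\down e$, one copy
of $S^+(e,\{ch,cc'\})$, and two copies of $S^-(e,cc',\{c't'\})$. Then $x^0=1$.
By Lemma~\ref{lem:crude}, $\Phi$ is within $16$ of a constant plus $T(\xi_e)$,
where
\[
 T(\xi)=\begin{cases}
 2\xi&\text{if }\xi\le0,\\
 -\xi&\text{if }0\le\xi\le D,\\
 \xi-2D&\text{if }D\le\xi\le3D,\\
 7D-2\xi&\text{if }\xi\ge3D.
 \end{cases}
\]
Pad the data, with $\tau$ and then $w$ so large that the errors in parts (i),
(ii), and (iv) of Proposition~\ref{prop:pad} are less than $1$. All genotypes
$\down i$ are now observed. For some constant $\kappa'$,
\[
 \ell(\lambda)\le\kappa'+T(\xi_e)+17\ \text{ for all }\lambda,\qquad
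 \ell(\lambda^0)>\kappa'-17,\qquad \sup\ell\ge\kappa'+D-17 .
\]
The first inequality and Proposition~\ref{prop:pad}(iii) show that the supremum
is attained. Every MLE has $T(\xi_e)\ge D-34>0$, and hence $\xi_e\ge3D-34$.

On the set $\{\ell\ge\kappa'-17\}$ we have $T(\xi_e)\ge-34$. The component of
$\{T\ge-34\}$ containing $0$ is $[-17,34]$. By Lemma~\ref{lem:em}, all iterates of
a run started at or near $\lambda^0$ have $\xi_e$ in this interval. There
$T\le0$, so $\ell\le\kappa'+17$. Both claims follow by taking $a$ large.
\end{proof}

\smallskip

The second application concerns arbitrary algorithms. Let $\ind(H)$ denote the
size of a largest independent set in a graph $H$. We use the following
consequence of the results of \citet{BK}: there is a constant $\delta>0$ such
that it is NP-hard to compute $\ind(H)$ with additive error at most $\delta\nu$,
for graphs $H$ with $\nu$ vertices and maximum degree at most three.

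\begin{thm}\label{thm:hard}
There is a constant $\epsilon>0$ such that the following problems are NP-hard.
Given a poset on $n$ mutations and a list of $N$ compatible genotypes,
\begin{enumerate}
\item[(a)] compute $\sup\ell$ with additive error at most $\epsilon N$;
\item[(b)] find rational rates $\lambda$ with
$\ell(\lambda)\ge\sup\ell-\epsilon N$.
\end{enumerate}
This holds even if $N=O(n)$, each genotype has at most five mutations, and the
poset is an incidence poset and the largest one compatible with the data.
\end{thm}

\begin{proof}
Let $H$ be as above, let $A$ be an integer constant with
$\alpha=\log A>51/\delta$, and form $G$ by attaching three pendant edges to each
vertex $i$ of $H$. One of them, $e_i$, is free, and we write $\xi_i$ for the
logarithm of its rate. The other two form the set $B_i$. All edges other than the
$e_i$ are fixed with target $A$. Take one copy each of $\down e_i$ and
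$S^+(e_i,B_i)$ for every vertex $i$ of $H$, and one copy of $S^-(e_i,ij,\{e_j\})$
for every edge $ij$ of $H$.

There are at most $7\nu/2$ observations. By Lemma~\ref{lem:crude}, $\Phi$ is
within $14\nu$ of $T-\alpha(2\nu+|E(H)|)$, where
\[
 T=\sum_i\bigl(\min(\xi_i,0)+\min(\xi_i,\alpha)\bigr)
 -\sum_{ij\in E(H)}\bigl(\min(\xi_i,\xi_j)_++(\max(\xi_i,\xi_j)-\alpha)_+\bigr).
\]
We claim that $\max T=\alpha\,\ind(H)$. Moving every $\xi_i$ to the nearest point
of $[0,\alpha]$ does not decrease $T$. On $[0,\alpha]^\nu$, with
$U_s=\{i:\xi_i>s\}$,
\[
 T=\sum_i\xi_i-\sum_{ij\in E(H)}\min(\xi_i,\xi_j)
 =\int_0^\alpha\bigl(|U_s|-|E(H[U_s])|\bigr)\,ds .
\]
The integrand is at most $\ind(H)$, because deleting one endpoint of each edge
inside $U_s$ leaves an independent set. Equality holds if $\xi$ is $\alpha$ times
the indicator of a largest independent set. This proves the claim.

Now pad the data with $k=5$, $\tau=1$, and $w=\lceil30(N')^2/\nu\rceil$. Every
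fixed edge has $d_e=2$, so $d\le7\nu$. Hence $N'=O(\nu)$, and the final sample size
satisfies $N\le C\nu$ with a constant $C$ that depends only on $A$. All genotypes
$\down i$ are observed. Parts (i) and (ii) of Proposition~\ref{prop:pad} have
error terms at most $35\nu$ and $\nu$. Therefore
\[
 \bigl|\sup\ell-\kappa+\alpha(2\nu+|E(H)|)-\alpha\,\ind(H)\bigr|\le49\nu .
\]
The constant $\kappa$ is given by an explicit formula. Put $\epsilon=1/C$. A
solution to (a) has error at most $\nu$. Allowing another $\nu$ for rounding, it
determines $\ind(H)$ with error at most $51\nu/\alpha<\delta\nu$. A solution to (b)
does the same, because each sum in Equation~\ref{eq:p} has at most $5!$ terms and
$\ell(\lambda)$ can thus be evaluated to the required accuracy in polynomial time.
\end{proof}

On these instances the likelihood is cheap to evaluate. The difficulty lies in the
optimization, and a faster method for summing over the lattice of order ideals
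would not remove it.

\section{Discussion}

Censoring turns a model with one likelihood maximum into a model that can have
$2^{\Theta(n^2)}$ of them, while the number of parameters stays the same and the
rates remain identifiable. This limits what can be proved about the estimation
procedure of \citet{BS}. There is no rational formula for the MLE in general, the
recommended starting point can lead to the wrong maximum, and no polynomial time
replacement succeeds on all data unless $\mathrm{P}=\mathrm{NP}$.

These results do not contradict the good performance reported on biological data.
Our data sets are dominated by wild types and have very unequal counts. For data
drawn from a fixed CT-CBN, the estimate in Equation~\ref{eq:start} converges to the
true rates by the law of large numbers. What the theorems show is that a guarantee
for maximum likelihood estimation must assume something about the data or the poset
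beyond small height, few predecessors, and few mutations per genotype.

Several questions remain. We have located $n^{-2}\log_2M(n,n)$ asymptotically only
between $1/30$ and $\log_23$, and our lower bounds do not cover $k\le4$. We do not
know the smallest sample size that permits $2^{\Omega(n^2)}$ maxima. Our posets have
exponentially many order ideals, so the complexity of the problem for posets of
bounded width is not settled here. Finally, the constructions rely on mutations with
two parents. It would be interesting to know how many local maxima are possible when
the poset is a tree.

\end{document}
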